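\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,algorithm,geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}

\title[Lower bounds for sampling and reshuffling methods]{Nearly tight lower bounds for low-memory sampling and reshuffling methods for tall linear feasibility problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Randomized projection methods for $Ax\le b$ keep little in memory and reach the rows of $A\in\R^{m\times n}$ through random samples, random partitions and sweeps. We bound from below the number of rows that any such method must read. The method may mix fresh samples of any size with sweeps in new random orders, old random orders or the stored order, and its computation is unrestricted. Its memory is $s\ge\log_2m$ bits, where $m\ge Cn^{37}s^2$. For $s$ polynomial in $n$, finding a feasible point takes $mn^{1/2-o(1)}$ rows, even if the feasible region lies in the unit cube and contains a ball of radius $1/(4n^2)$. General consistent systems take $\Omega(mn)$ rows. A solution of bounded norm with small relative tolerance $\gamma$ takes $\Omega(m\gamma^{-2/3})$ rows when $n\ge C\gamma^{-2}\log^2(ns)$. Methods that only sweep attain the first bound within $n^{o(1)}$ for polynomial $m$, and the other two within constant factors given memory $m^{\Omega(1)}\operatorname{poly}(n)$. Renewed randomness leaves no fixed division of the rows to which communication complexity could be applied. We overcome this by showing that each important row can be given a permanent escort of random rows without the method noticing.
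\end{abstract}

\maketitle

\section{Introduction}

\subsection{Model and notation}
This paper concerns systems
\begin{equation}\label{sys}
Ax\le b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
with far more rows than columns. The rows $A_i$ are nonzero and the feasible region $S$ is nonempty. We write $\|\cdot\|$ for the Euclidean norm, $[m]=\{1,\dots,m\}$, and $(u)_+=\max\{u,0\}$. The \emph{violation} of a point is
\[
\operatorname{viol}(x)=\max_{i\in[m]}\,(A_ix-b_i)_+/\|A_i\|.
\]
The letter $C$ stands for a sufficiently large absolute constant, and $\TV$ for total variation distance.

Two standard facts will be used. If a law $\QQ$ has density $g$ with respect to $\PP$, then
\begin{equation}\label{F1}
\TV(\PP,\QQ)=\E_{\PP}(1-g)_+.
\end{equation}
If $Z_1,Z_2,\dots$ are independent and $\pi$ has entropy at most $B$ nats, then superadditivity of mutual information and Pinsker's inequality give
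\begin{equation}\label{F2}
\sum_i\E\,\TV\big(\operatorname{law}(Z_i\mid\pi),\operatorname{law}(Z_i)\big)^2\le B/2.
\end{equation}

\subsection{Randomized row-action methods}
Following the randomized Kaczmarz method of Strohmer and Vershynin \cite{SV}, Leventhal and Lewis \cite{LL} solved \eqref{sys} by projecting onto one random half-space at a time. This is the \emph{randomized projection} (RP) method. The \emph{sampling Kaczmarz--Motzkin} (SKM) method \cite{DHN} and its accelerated versions \cite{MIN} draw several rows and use the most violated one. Zhu, Lei and Xie \cite{ZLX} combined the greedy rule of \cite{BW} with the averaged blocks of \cite{Nec}. Their GRABP method splits the rows at random and evaluates the whole residual in every iteration.

These methods sit at different points of one trade-off: an iteration reads one row, a sample, or all rows. Each is attractive because it needs little memory. It is therefore natural to ask how few rows a low-memory method can read in total, and whether random access helps. For \emph{equations}, one sweep and $O(n^2)$ stored numbers always suffice, since one can accumulate the normal equations. We show that inequalities behave very differently.

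\subsection{Methods based on sweeps}
Clarkson's reweighting method \cite{Cla} solves \eqref{sys} in $O(nr)$ sweeps while storing about $m^{1/r}\operatorname{poly}(n)$ rows \cite{AKZ}; see also \cite{CC}. Liu et al.\ \cite{LSZ} implemented an interior point method with the Lee--Sidford barrier \cite{LS} in $\widetilde O(n^2)$ space. Suppose the feasible set of a linear program with cost vector $c$ lies in a ball of radius $R$ and contains a known ball of radius $\rho$. Their method then finds an $\epsilon$-optimal point in $\widetilde O(\sqrt n\log(mR^2\|c\|/(\rho\epsilon)))$ sweeps. For tolerance $\gamma$, the ball acceleration method of Carmon et al.\ \cite{CJJS} evaluates all rows $\widetilde O(\gamma^{-2/3})$ times.

\subsection{Known lower bounds}
Assadi, Karpov and Zhang \cite{AKZ} proved a trade-off between sweeps and memory for $n=2$ and a fixed order of the rows. The bounds of \cite{VWW,GLP} concern the total communication for a fixed partition. The $\Omega(m\gamma^{-2/3})$ bound of \cite{CJJS} is for nonlinear convex functions seen through a local oracle. It does not apply to a linear row, which is known completely once it has been read.

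Streaming lower bounds usually divide the rows between two parties and count the bits that cross the cut. This extends to one random order that is reused in every sweep \cite{CCM}. It breaks down when the order is redrawn: a row stays in the first half of $p$ independent orders with probability $2^{-p}$, so no cut survives much more than $\log m$ sweeps. For independent samples, Raz and Zhan \cite{RZ} and Dinur \cite{Din} proved time--space bounds for functions such as parity. Those functions are computed by a single sweep. We know of no earlier lower bound for \eqref{sys} that allows polynomially many independently reshuffled sweeps.

\subsection{Our contribution}
We consider all methods with $s$ bits of memory that read rows through fresh samples and through sweeps in random or stored orders (Definition \ref{model}). We assume
\begin{equation}\label{H}
s\ge\log_2m,\qquad m\ge Cn^{37}s^2.
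\end{equation}
Thus the memory may be as large as $\sqrt m/\operatorname{poly}(n)$. The exponent $37$ has not been optimized. We prove the following bounds on the number of rows read.
\begin{enumerate}
\item If $S\subset[0,1]^n$ contains a ball of radius $1/(4n^2)$ and $s$ is polynomial in $n$, then finding a feasible point takes $mn^{1/2-o(1)}$ rows (Theorem \ref{main}).
\item If $S$ contains a point of norm at most $R$, then finding a point of norm at most $R$ and violation at most $\gamma R$ takes $\Omega(m\gamma^{-2/3})$ rows, provided $\gamma\le1/C$ and $n\ge C\gamma^{-2}\log^2(ns)$ (Theorem \ref{margin}).
\item For general consistent systems, finding a feasible point takes $\Omega(mn)$ rows (Theorem \ref{exact}).
\end{enumerate}
Each bound is matched, or nearly matched, by a method that only sweeps (Remark \ref{tight}). In these regimes, no combination of sampling, reshuffling, greedy selection, averaging and momentum improves the exponent.

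The main new tool is Lemma \ref{escort}. It says that a set of random rows can be made to accompany a given row through \emph{every} random partition, with almost no effect on what the method sees. This creates the fixed cuts that reshuffling destroys. The rest of the argument adapts pointer chasing \cite{NW} and the rectangle method of information complexity \cite{BJKS}. The estimate behind Lemma \ref{escort} is akin to multiparty disjointness under product distributions \cite{DOR}.

\subsection{Organization}
Section 2 defines the class of methods and analyzes one member of it. Section 3 shows that these methods cannot follow a hidden chain of rows quickly. Section 4 encodes such chains in linear inequalities, and Section 5 concludes.

\section{Sampling methods and a reference method}

\begin{definition}\label{model}
Let $\varpi_0$ be the stored order of the rows, and let $\varpi_1,\varpi_2,\dots$ be independent uniformly random orders. A \emph{sampling method with memory $s$} has a state of $s$ bits. Depending on its state, it stops and outputs a vector, or it requests one of the following lists:
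\begin{enumerate}
\item[(a)] a \emph{sample}, which is a new uniformly random list of $\beta$ distinct rows, for a size $\beta\in[m]$ of its choice;
\item[(b)] a \emph{sweep}, which is the list of all rows in an order $\varpi_e$ of its choice.
\end{enumerate}
The triples $(i,A_i,b_i)$ of the list are presented one at a time. After each of them, the state is replaced by an arbitrary function of the state and the triple. The method sees the lists and orders in no other way. All its decisions may also depend on the number of rows presented so far and on a free string of random bits. Its \emph{cost} is the largest total number of rows presented in a run.
\end{definition}

\begin{remark}
In finite precision and with unit rows, RP and the SKM-type methods use only samples. The blocks of GRABP are segments of one random order. One sweep computes its threshold, and a second selects a block and accumulates the update. The model also contains random reshuffling, variance reduction, interior point methods as in \cite{LSZ}, and importance sampling carried out by rejection or by a sweep. It does not contain unit-cost access to a row chosen by its index.
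\end{remark}

For comparison with the lower bounds we analyze Algorithm \ref{alg}. It adds a nested working set and a final average to Clarkson's method.

\begin{algorithm}
\caption{(Reweighted block projection with averaging)}\label{alg}
\begin{enumerate}
\item[] \textbf{Input:} integers $K>r\ge1$. Set $\theta=\lceil(30m)^{1/r}\rceil$, $\beta=n\theta K$ and $\mathcal J=\emptyset$.
\item[1:] For $l=1,\dots,K$, carry out steps 2 and 3.
\item[2:] Let $\nu_i$ be the number of points among $z^1,\dots,z^{l-1}$ that violate row $i$. In one sweep, draw $\beta$ independent rows with probabilities proportional to $\theta^{\nu_i}$, and add them to $\mathcal J$.
\item[3:] Let $z^l$ be the least-norm point that satisfies the rows in $\mathcal J$.
\item[4:] Put $\Delta_l=(\|z^{l+r}\|^2-\|z^l\|^2)^{1/2}$ for $l\le K-r$. If some $\Delta_l=0$, set $\bar x=z^l$. Otherwise set $\bar x=\sum_l\Delta_l^{-1}z^l\big/\sum_l\Delta_l^{-1}$.
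\item[] \textbf{Output:} $z^K$ and $\bar x$.
\end{enumerate}
\end{algorithm}

Step 2 uses reservoir sampling and recomputes $\nu_i$ when row $i$ arrives. The method therefore makes $K$ sweeps and stores $O(nK^2m^{1/r})$ rows. Part (a) below is the argument of \cite{Cla,AKZ}. Part (b) gives the rate of \cite{CJJS} without logarithmic factors when $r$ is fixed.

\begin{theorem}\label{upper}
Let $x^*$ be the least-norm point of $S$. With probability at least $9/10$, both of the following hold.
\begin{enumerate}
\item[(a)] If $K>nr$, then $z^K=x^*$.
\item[(b)] $\|\bar x\|\le\|x^*\|$ and $\operatorname{viol}(\bar x)\le\big(r/(K-r)\big)^{3/2}\|x^*\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
By the optimality conditions and Carath\'eodory's theorem, the least-norm point of a polyhedron is determined by at most $n$ of its rows. Imagine that step 2 draws $\beta+1$ rows. At most $n$ of the draws change the least-norm point when they alone are omitted. By symmetry, the last draw is violated by $z^l$ with probability at most $n/(\beta+1)$; this is the sampling lemma of \cite{GW}.

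Hence each round multiplies the expected total weight $\sum_i\theta^{\nu_i}$ by at most $1+1/K$. With probability at least $9/10$, the final weight is at most $30m\le\theta^r$. In that case every row is violated by at most $r$ of the points $z^1,\dots,z^K$.

A point $z^l\ne x^*$ has norm at most $\|x^*\|$, so it violates one of the at most $n$ rows that determine $x^*$. If $K>nr$, some $z^l$ therefore equals $x^*$, and so do all later points. This proves (a).

The working sets increase, so $\|z^j-z^l\|^2\le\|z^j\|^2-\|z^l\|^2$ for $j\ge l$. Each row is satisfied by one of $z^l,\dots,z^{l+r}$, and thus $\operatorname{viol}(z^l)\le\Delta_l$. This settles the case $\Delta_l=0$. Otherwise, each row is violated by at most $r$ terms of the average, which gives $\operatorname{viol}(\bar x)\le r/\sum_l\Delta_l^{-1}$. Telescoping gives $\sum_l\Delta_l^2\le r\|x^*\|^2$. By H\"older's inequality, $\sum_l\Delta_l^{-1}\ge(K-r)^{3/2}/(\sqrt r\,\|x^*\|)$, and (b) follows.
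\end{proof}

\section{Analysis of random access}

\subsection{Hidden chains}
A \emph{chain} of length $k$ and width $D$ consists of:
\begin{itemize}
\item finite sets of \emph{keys} $\mathcal U_0,\dots,\mathcal U_k$, with a distinguished key $u_0\in\mathcal U_0$;
\item sets of \emph{types} $\mathcal T_1,\dots,\mathcal T_k$, each of size at most $D$, and maps $\tau_\ell:\mathcal U_0\times\dots\times\mathcal U_{\ell-1}\to\mathcal T_\ell$;
\item one inequality for each element of $\mathcal Y_\ell=\mathcal T_\ell\times\mathcal U_{\ell-1}\times\mathcal U_\ell$. These elements are the \emph{links} of level $\ell$.
\end{itemize}
Put
\[
t=200k^3,\qquad T=5k^4=kt/40,
\]
and let $N$ be an integer to be chosen. We build a random system whose stored order has $t$ consecutive segments. Each segment contains, for each level, a \emph{pool} of $N$ rows. Each of these rows is an independent uniform link of its level. Any number of \emph{fixed rows}, which are not random, are appended to the last segment.

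Independently, draw uniform keys $u_1,\dots,u_k$, and for each $\ell$ draw an index $a_\ell$ uniformly among the $tN$ rows of level $\ell$. The \emph{true links} are
\[
y_\ell=\big(\tau_\ell(u_0,\dots,u_{\ell-1}),\,u_{\ell-1},\,u_\ell\big).
\]
Let $\PP_\ell$ be the law obtained by overwriting rows $a_1,\dots,a_\ell$ with $y_1,\dots,y_\ell$. The \emph{planted system} has law $\PP_k$, and its other pool rows are called \emph{decoys}.

A \emph{test} assigns to every vector $x$ and every $(u_0,\dots,u_{k-1})$ a set $H\subset\mathcal U_k$ with $|H|\le|\mathcal U_k|/20$. The vector \emph{passes} if $u_k\in H$.

\begin{theorem}\label{chain}
There is an absolute integer constant $C_0$ with the following property. Let $1\le k,D\le n$, $m\ge m_*:=C_0n^{37}s^2$ and $s\ge\log_2m$. Then there is an $N$ with $ktN\le m_*$ such that, for every chain of length $k$ and width $D$, every test, and every choice of $m-ktN$ fixed rows, a sampling method with memory $s$ and cost at most $mk/1000$ passes the test on the planted system with probability at most $2/5$.
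\end{theorem}

We fix the parameters
\[
B=3Ts,\qquad M=10^4k^4D^2B,\qquad N=C_1k^{29}D^4s^2,
\]
where $C_1$ is a large absolute integer. Since $M=O(k^8D^2s)$, we can choose $C_1$ so that $N\ge2M$ and
\begin{equation}\label{par}
\delta:=kM\Big(T\sqrt{2t/N}+\frac{Tt^2B}{N}\Big)\le\frac1{100},\qquad Tt\,e^{-N/8}\le\frac1{100}.
\end{equation}
Also $ktN=200C_1k^{33}D^4s^2\le m_*$ for $C_0=200C_1$.

\subsection{Reduction to blocks}
Let $\chi_0(i)\in[t]$ be the segment that contains row $i$. Let $\chi_1,\dots,\chi_T:[m]\to[t]$ be \emph{labelings} whose values are independent and uniform. A \emph{block} is a set $\chi_e^{-1}(j)$ with $0\le e\le T$ and $j\in[t]$.

A \emph{block method} makes $T$ visits. In each visit it chooses a pair $(e,j)$ as a function of the earlier messages, and receives a message of $3s$ bits. The message is an arbitrary function of the earlier messages and of the indexed rows in that block. The output is a function of the sequence $\pi$ of all messages. Under any conditioning, $\pi$ has entropy at most $B$.

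\begin{lemma}\label{sim}
A sampling method as in Theorem \ref{chain} can be simulated by a random choice of block method, except with probability $1/100$.
\end{lemma}

\begin{proof}
Put $w=\lfloor m/(2t)\rfloor\ge m/(3t)$. Since $m/t\ge N$, Chernoff's bound and \eqref{par} show that all blocks of $\chi_1,\dots,\chi_T$ have at least $w$ rows, except with probability $1/100$. Each message consists of the current state and the number of rows presented during the visit, which fits in $3s$ bits.

Sorting the rows by a labeling, with ties broken by an auxiliary random order, gives a uniformly random order. We assign an unused labeling to each order $\varpi_e$, $e\ge1$, when it is first requested, and $\chi_0$ to $\varpi_0$. A sweep then takes $t$ visits. A sample of size $\beta>w/2$ is an initial part of the order given by an unused labeling, so it takes at most $\lceil\beta/w\rceil\le2\beta/w$ visits.

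Smaller samples are served in sessions. A session visits one block of an unused labeling and extracts from it a uniformly random list of $w$ distinct rows. It serves consecutive small samples as long as their total size is at most $w$. To do so, it draws the samples as lists of dummy names in $[m]$, and replaces the $i$th distinct name encountered by the $i$th extracted row. This amounts to applying a uniform permutation to the names, so the samples have the correct joint law.

Let $W\le mk/1000$ be the cost. Every session but the last either serves more than $w/2$ rows, or is followed by a sweep or a large sample. Hence there are at most $4W/w+1$ sessions. The other requests take at most $2W/w$ visits. The total is at most $18tW/m+1\le kt/40=T$.
\end{proof}

From now on we fix a deterministic block method. Let $\omega$ denote the keys, the indices $a_1,\dots,a_k$, and all labels $\chi_e(a_\ell)$.

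\subsection{Escorts}
For each $\ell$, choose $M-1$ further distinct rows uniformly from the pool that contains $a_\ell$. Together with $a_\ell$ they form a group $G_\ell$. Let $\QQ_j$ be obtained from $\PP_j$ by resetting
\[
\chi_e(i)=\chi_e(a_\ell)\qquad\text{for all } i\in G_\ell,\ \ell\in[k],\ e\in[T].
\]
The same equality holds automatically for $e=0$. Under $\QQ_j$, every block either contains $G_\ell$ or is disjoint from it.

\begin{lemma}\label{escort}
For $0\le j\le k$, the laws of $(\pi,\omega)$ under $\PP_j$ and $\QQ_j$ are within total variation distance $\delta$.
\end{lemma}

\begin{proof}
Attach the escorts one at a time. There are fewer than $kM$ steps. Consider a step that attaches an escort to $a_\ell$. Condition on the whole system, on $\omega$, and on the identities of the earlier escorts. The new escort is uniform in a set $\Lambda$ of $N'\ge N/2$ candidates. Before the step, the labels $\chi_e(i)$ with $e\in[T]$ and $i\in\Lambda$ are independent and uniform, and the labelings are independent of one another.

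Given the earlier messages, each message depends on just one labeling. The event that a given transcript occurs is therefore a product of events, one for each labeling. So the labelings remain independent given $\pi$. Put
\[
\xi_{e,i}=t\,\Pr\big(\chi_e(i)=\chi_e(a_\ell)\mid\pi\big)-1\ \ge-1.
\]
Resetting the labels of $i$ is the same as conditioning them to equal those of $a_\ell$. By Bayes' rule, the step multiplies the probability of $\pi$ by
\[
g(\pi)=\frac1{N'}\sum_{i\in\Lambda}\prod_{e=1}^T(1+\xi_{e,i}).
\]
For fixed $i$, let $\xi^+$ and $\xi^-$ be the sums over $e$ of the positive and negative parts of $\xi_{e,i}$. Then
\[
\prod_e(1+\xi_{e,i})\ge(1+\xi^+)(1-\xi^-)\ge1+\sum_e\xi_{e,i}-\frac14\Big(\sum_e|\xi_{e,i}|\Big)^2.
\]
Averaging over $i$ and using the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{second}
(1-g)_+\le\sum_e\Big|\frac1{N'}\sum_i\xi_{e,i}\Big|+\frac{T}{4N'}\sum_{e,i}\xi_{e,i}^2.
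\end{equation}
The average inside the absolute value is the conditional expectation, given $\pi$, of
\[
\frac t{N'}\,\#\{i\in\Lambda:\chi_e(i)=\chi_e(a_\ell)\}-1.
\]
This variable has mean zero and variance $(t-1)/N'$. So the first term of \eqref{second} has expectation at most $T\sqrt{2t/N}$. By \eqref{F2}, $\sum_{e,i}\E\xi_{e,i}^2\le t^2B/2$, so the second term has expectation at most $Tt^2B/N$. Now apply \eqref{F1} and add up the steps.
\end{proof}

The proof allows the method to know the entire system and all labels of $a_\ell$. It uses only that the escorts are chosen at random and that the transcript is short.

\subsection{Progress along the chain}
Let $\nu$ be the first visit whose block contains two of $a_1,\dots,a_k$. Put $\sigma_0=0$, and let $\sigma_\ell$ be the first visit after $\sigma_{\ell-1}$ and before $\nu$ whose block contains $a_\ell$. These times are $\infty$ if there is no such visit. Let $\Pi_\ell$ consist of the messages received before visit $\min\{\sigma_\ell,\nu\}$.

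All of these are functions of $(\pi,\omega)$. The messages determine the next block to be visited. Hence $(\Pi_\ell,\omega)$ determines $\sigma_1,\dots,\sigma_\ell$ and $\Pi_1,\dots,\Pi_{\ell-1}$.

\begin{lemma}\label{front}
For $1\le\ell\le k$, the laws of $(\Pi_\ell,\omega)$ under $\PP_k$ and $\PP_{\ell-1}$ are within total variation distance $3/100$.
\end{lemma}

\begin{proof}
By Lemma \ref{escort} and \eqref{par}, it suffices to prove the bound $1/100$ for $\QQ_k$ and $\QQ_{\ell-1}$.

Let $\Omega$ record the unordered groups $G_1,\dots,G_k$, all labelings, and all rows outside the groups. The pair $(\Omega,\omega)$ has the same law under every $\QQ_j$. Given $\Omega$, the indices $a_\ell$ are independent and uniform on their groups. Write $Z_\ell=(Z_\ell(i))_{i\in G_\ell}$ for the links held by $G_\ell$. Given $(\Omega,\omega)$, the arrays $Z_1,\dots,Z_k$ are independent under every $\QQ_j$. Let $\Delta_\ell$ be the distance between the laws of $(\Pi_\ell,\Omega,\omega)$ under $\QQ_\ell$ and $\QQ_{\ell-1}$.

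Each visit before $\nu$ meets at most one group. So, given $(\Omega,\omega)$, a possible value $\pi'$ of $\Pi_\ell$ occurs exactly on a product set
\[
Z_1\in\mathcal R_1(\pi'),\quad\dots,\quad Z_k\in\mathcal R_k(\pi').
\]
Here $\mathcal R_j(\pi')$ is the set of arrays that produce the prescribed messages at the visits that meet $G_j$. The laws $\QQ_\ell$ and $\QQ_{\ell-1}$ differ only in $Z_\ell$. This array is uniform under $\QQ_{\ell-1}$, and under $\QQ_\ell$ it is conditioned on $Z_\ell(a_\ell)=y_\ell$. By Bayes' rule and \eqref{F1},
\[
\Delta_\ell=\E_{\QQ_{\ell-1}}(1-g_\ell)_+,\qquad
g_\ell=|\mathcal Y_\ell|\,\Pr\big(Z(a_\ell)=y_\ell\mid Z\in\mathcal R_\ell(\Pi_\ell)\big),
\]
where the last probability is over a uniform array $Z\in\mathcal Y_\ell^{G_\ell}$.

No visit recorded in $\Pi_1$ meets $G_1$, so $\Delta_1=0$. Let $\ell\ge2$. The visits recorded in $\Pi_\ell$ but not in $\Pi_{\ell-1}$ do not meet $G_\ell$. Hence $\mathcal R_\ell(\Pi_\ell)=\mathcal R_\ell(\Pi_{\ell-1})$, and $(1-g_\ell)_+\in[0,1]$ is a function of $(\Pi_{\ell-1},\Omega,\omega)$. It follows that
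\begin{equation}\label{rec}
\Delta_\ell\le\Delta_{\ell-1}+\E_{\QQ_{\ell-2}}(1-g_\ell)_+.
\end{equation}

Under $\QQ_{\ell-2}$, condition on $\Omega$ and on $u_j,a_j$ for $j\le\ell-2$. Then $\Pi_{\ell-1}$ is a function of the arrays, and the arrays are independent of $(u_{\ell-1},u_\ell,a_\ell)$. The index $a_\ell$ is uniform on $G_\ell$. Independently of it, $y_\ell$ takes each value with probability at most $D/|\mathcal Y_\ell|$. By the product structure, the law of $Z_\ell$ given $\Pi_{\ell-1}$ is uniform on $\mathcal R_\ell(\Pi_{\ell-1})$. Therefore \eqref{F1}, \eqref{F2} and the Cauchy--Schwarz inequality give
\[
\E_{\QQ_{\ell-2}}(1-g_\ell)_+\le\frac DM\sum_{i\in G_\ell}\E\,\TV\big(\operatorname{law}(Z_\ell(i)\mid\Pi_{\ell-1}),\text{uniform}\big)\le D\sqrt{\frac BM}=\frac1{100k^2}.
\]
By \eqref{rec}, every $\Delta_j$ is at most $1/(100k)$. Finally, $(\Pi_\ell,\omega)$ is a function of $(\Pi_j,\omega)$ for $j\ge\ell$. So the distance to be bounded is at most $\Delta_\ell+\dots+\Delta_k\le1/100$.
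\end{proof}

\begin{proof}[Proof of Theorem \ref{chain}]
We bound three events under $\PP_k$.

\emph{Two true links are visited together.} The segments of $a_1,\dots,a_k$ are independent and uniform, so two coincide with probability at most $k^2/(2t)$. For the other labelings, condition on the system and on these indices, and reveal a block only when it is visited. The unrevealed labels remain independent and uniform on the unvisited blocks.

Fix two of the indices. While fewer than $t/2$ blocks of a labeling have been visited, a new block contains both with probability at most $4/t^2$. At the moment when $t/2$ blocks have been visited, the two share one of the remaining blocks with probability at most $2/t$. At most $2T/t$ labelings reach that moment. Summing over pairs,
\[
\PP_k(\nu<\infty)\le\frac{k^2}{2t}+\frac{k^2}2\cdot\frac{8T}{t^2}\le\frac1{100}.
\]

\emph{The end of the chain is reached.} Let $F_\ell$ be the event that $\sigma_\ell<\infty$ and $\sigma_\ell-\sigma_{\ell-1}\le t/20$. Define $\sigma'_j$ in the same way as $\sigma_j$, but without the restriction to visits before $\nu$. On $F_\ell$, the index $a_\ell$ lies in one of the $t/20$ blocks visited after $\sigma'_{\ell-1}$. Under $\PP_{\ell-1}$, this index is independent of those blocks and uniform on the $tN$ rows of level $\ell$. By Chernoff's bound and \eqref{par}, every block has at most $2N$ such rows, except with probability $1/100$. Hence $\PP_{\ell-1}(F_\ell)\le0.11$, and Lemma \ref{front} gives $\PP_k(F_\ell)\le0.14$.

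If $\sigma_k<\infty$, then $\sigma_k\le T=kt/40$, so at least $k/2$ of the events $F_\ell$ occur. Markov's inequality gives $\PP_k(\sigma_k<\infty)\le0.28$.

\emph{The test is passed although $\nu=\sigma_k=\infty$.} In this case $\Pi_k=\pi$, so the event is determined by $(\Pi_k,\omega)$. Under $\PP_{k-1}$, the key $u_k$ is independent of the output and of the other keys, and the event has probability at most $0.05$. By Lemma \ref{front}, it has probability at most $0.08$ under $\PP_k$.

Together with the error in Lemma \ref{sim}, the total is at most $0.01+0.28+0.08+0.01<2/5$.
\end{proof}

\section{Lower bounds for linear inequalities}

\subsection{Common setup}
We say that a method \emph{solves} a class of problems if it returns an acceptable answer with probability at least $2/3$ on each member. For each class below we construct a chain, fixed rows and a test with two properties:
\begin{enumerate}
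\item[(i)] the planted system belongs to the class with probability at least $19/20$;
\item[(ii)] every acceptable answer passes the test.
\end{enumerate}
A method that solves the class then passes with probability at least $\frac23\cdot\frac{19}{20}>\frac25$. By Theorem \ref{chain}, its cost on the class exceeds $mk/1000$. (On systems outside the class, we stop it before it exceeds this cost.) We repeat a fixed row as often as needed to have exactly $m$ rows. By \eqref{H} we may assume $m\ge22m_*$.

Put $c=\lceil\log_2(20m_*)\rceil=O(\log(ns))$. In the first two constructions, keys are words in $[q]^q$. A uniform word agrees with a given word in more than $c$ places with probability at most $\binom q{c+1}q^{-c-1}\le2^{-c}$. Hence, with probability at least $19/20$,
\begin{equation}\label{far}
\text{in every decoy $(\tau,u,u')$ of every level $\ell$, the keys $u$ and $u_{\ell-1}$ agree in at most $c$ places.}
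\end{equation}

\subsection{Polynomially conditioned systems}

\begin{theorem}\label{main}
Assume \eqref{H} and $n\ge C\log^6(ns)$. Consider systems with rational entries of $O(\log n)$ bits whose feasible region lies in $[0,1]^n$ and contains a ball of radius $1/(4n^2)$. Every sampling method with memory $s$ that solves the problem of finding a feasible point of such systems has cost at least
\[
m\sqrt n\,\exp\Big(-C\sqrt{\log n\,\log\log(ns)}\Big).
\]
\end{theorem}

Each link will pass a unit of mass from one key to the next, with a small allowance that makes the decoys harmless. Along a plain chain these allowances would compound. We arrange the keys in a tree, where the key of a parent limits the total allowance of its children.

\begin{proof}
\emph{The polytope.} Put $\lambda=8c$ and $q_j=\lambda^j$. Let $h$ be the largest integer with $2\lambda^{h(h+1)}\le n$; by assumption $h\ge2$. Consider the tree whose root has depth $1$ and in which a node $v$ of depth $j\le h$ has children $v(i,\alpha)$, for $i,\alpha\in[q_j]$. It has $\lambda^{h(h+1)}$ leaves and at most $n$ nodes. Give every other node a variable $x_v$, and put $x_{\rm root}=1$. Let $\mathcal P\subset[0,1]^n$ be defined by
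\[
x\ge0,\qquad\sum_{\alpha}x_{v(i,\alpha)}\le x_v\quad\text{for all internal $v$ and all $i$},
\]
with unused variables confined to $[0,1]$.

The polytope contains a ball of radius $1/(2n)$. Indeed, take the center with $x_{v(i,\alpha)}=x_v/(2q_j)$ and unused variables equal to $1/2$. All its coordinates are at least $1/n$. Changing each by at most $1/(2n)$ keeps each sum above at most three quarters of the original $x_v$, and keeps $x_v$ at least that large.

For $v$ of depth $j\le h$ and $u\in[q_j]^{q_j}$, define
\[
p(v,u)=\frac1{q_j}\sum_{i=1}^{q_j}x_{v(i,u(i))}.
\]
On $\mathcal P$ we have $0\le p(v,u)\le x_v$.

\emph{The chain.} Deleting the entries $\alpha$ from the name of a node leaves a word $(i_1,\dots,i_{j-1})$, which we call its \emph{position}. List the positions of depth at most $h$ lexicographically, each word before its extensions, and number them $0,\dots,k$. For a position $\ell$ of depth $j$, let $\mathcal U_\ell=[q_j]^{q_j}$. The key $u_0$ is arbitrary.

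The keys select one node $v_\ell$ at each position. The root is $v_0$, and if $\ell'$ is the $i$th child of position $\ell$, then $v_{\ell'}=v_\ell(i,u_\ell(i))$. Thus $v_\ell$ depends only on $u_0,\dots,u_{\ell-1}$. Let $\mathcal T_\ell$ be the set of pairs $(v,w)$ of nodes at positions $\ell-1$ and $\ell$, and let $\tau_\ell=(v_{\ell-1},v_\ell)$. Each position carries at most $\lambda^{h(h-1)/2}\le\sqrt n$ nodes, so we can take $D=n$. Also $k\le n$.

Put $\varepsilon=1/(2n)$ and $\eta_j=2c/q_j\le1/4$. The link $((v,w),u,u')$, with $v$ of depth $j$, is the inequality
\begin{equation}\label{link}
p(w,u')\ge p(v,u)-\eta_j\big(x_v-p(v,u)\big)-\varepsilon.
\end{equation}
The fixed rows are those of $\mathcal P$ and the starting row $p(v_0,u_0)\ge1-\varepsilon$.

\emph{Property (i).} Let $x^*\in\mathcal P$ equal $1$ at all nodes $v_\ell$ and $v_\ell(i,u_\ell(i))$, and $0$ elsewhere. It satisfies the starting row and the true links even with $\varepsilon=0$. If \eqref{far} holds, it satisfies the decoys with $\varepsilon=0$ as well. For a decoy of level $\ell$ with $v\ne v_{\ell-1}$, we have $x^*_v=p(v,u)=0$. If $v=v_{\ell-1}$, then
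\[
(1+\eta_j)p(v,u)-\eta_jx_v^*\le2c/q_j-\eta_j=0.
\]
With $\varepsilon=0$, a point of $\mathcal P$ fails any of these rows by at most $1$. Hence $S\supset(1-\varepsilon)x^*+\varepsilon\mathcal P$, and this set contains a ball of radius $1/(4n^2)$.

\emph{Property (ii).} Let $x\in S$. For a position $\ell$ of depth $j$, write
\[
p_\ell=p(v_\ell,u_\ell),\qquad d_\ell=x_{v_\ell}-p_\ell\ge0,\qquad f_\ell=p_\ell-\eta_jd_\ell-\varepsilon.
\]
The true links say that $p_{\ell+1}\ge f_\ell$. Let $\ell^+$ be the last position in the subtree of $\ell$. Define $e_h=\varepsilon$ and $e_j=q_j^2e_{j+1}$. We claim that
\begin{equation}\label{claim}
f_{\ell^+}\ge p_\ell-2\eta_jd_\ell-e_j.
\end{equation}

For $j=h$ we have $\ell^+=\ell$, and the claim is clear. Let $j<h$, assume the claim at depth $j+1$, and write $q=q_j$. The children $\ell_1,\dots,\ell_q$ of $\ell$ satisfy $\ell_1=\ell+1$, $\ell_{i+1}=\ell_i^++1$ and $\ell_q^+=\ell^+$. Put
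\[
\Gamma=\eta_jd_\ell+\varepsilon+2\eta_{j+1}\sum_id_{\ell_i}+qe_{j+1}.
\]
Applying the true links and the induction hypothesis along the children shows that $p_{\ell_1},\dots,p_{\ell_q}$ and $f_{\ell^+}$ are all at least $p_\ell-\Gamma$. By the definition of $p_\ell$, we have $\sum_ix_{v_{\ell_i}}=qp_\ell$. Consequently,
\[
\sum_id_{\ell_i}=qp_\ell-\sum_ip_{\ell_i}\le q\Gamma.
\]
Since $2\eta_{j+1}q=1/2$, substitution into the definition of $\Gamma$ gives
\[
\Gamma\le2\eta_jd_\ell+2(\varepsilon+qe_{j+1})\le2\eta_jd_\ell+e_j.
\]
This proves \eqref{claim}.

At the root, $p_0\ge1-\varepsilon$, $d_0\le\varepsilon$ and $e_1=\varepsilon\lambda^{h(h-1)}\le\varepsilon n/2$. Therefore $p_k\ge f_k\ge1-n\varepsilon=1/2$.

For $x\in\mathcal P$ take $H=\{u:p(v_k,u)\ge1/2\}$, and otherwise take $H=\emptyset$. The mean of $p(v_k,u)$ over $u$ is at most $1/q_h$. By Markov's inequality, $H$ has density at most $2/q_h\le1/20$. So this is a test, and every feasible point passes it.

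\emph{The length.} There are $\lambda^{h(h-1)/2}$ positions of depth $h$. Maximality of $h$ gives $n<2\lambda^{(h+1)(h+2)}$, and clearly $h^2\ln\lambda\le\ln n$. Hence
\[
k\ge\lambda^{h(h-1)/2}\ge\sqrt{n/2}\;\lambda^{-2h-1}\ge\sqrt{n/2}\,\exp\big(-3\sqrt{\ln n\,\ln\lambda}\big).
\]
Since $\lambda=O(\log(ns))$, the theorem follows.
\end{proof}

\begin{remark}
The difficulty does not come from poor conditioning or from insisting on exact feasibility. Let $z$ be the center of a ball of radius $\rho=1/(4n^2)$ in $S$, and let $v=\operatorname{viol}(x)$. The point $y=(\rho x+vz)/(\rho+v)$ is feasible, and $\|x-y\|=(v/\rho)\|y-z\|\le4n^{5/2}v$. After normalizing the rows, the Hoffman constant $L$ that appears in \cite{LL,ZLX} is therefore at most $4n^{5/2}$, whatever $m$ is.

Moreover, decreasing each $b_i$ by $\rho\|A_i\|/2$ leaves a ball of radius $\rho/2$. Any point with violation at most $\rho/2$ in the new system lies in $S$. So the same bound holds for reaching violation $1/(8n^2)$ on these tightened systems.
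\end{remark}

\subsection{Bounded norm and fixed tolerance}
The next construction is a discrete form of the chain functions in \cite{Nem,CJJS}.

\begin{theorem}\label{margin}
Assume \eqref{H}, $0<\gamma\le1/C$ and $n\ge C\gamma^{-2}\log^2(ns)$. Consider the following problem: given $R$ and a system with a feasible point of norm at most $R$, find $x$ with $\|x\|\le R$ and $\operatorname{viol}(x)\le\gamma R$. Every sampling method with memory $s$ that solves it has cost at least $m\gamma^{-2/3}/C$.
\end{theorem}

\begin{proof}
Put $k+1=\lfloor(6\gamma)^{-2/3}\rfloor$, $q=\lceil\sqrt{160c}\,\rceil^2(k+1)$ and $R=\sqrt{(k+1)q}$. We use variables $x^{(0)},\dots,x^{(k)}\in\R^{q\times q}$, whose number is $(k+1)q^2\le n$. All keys lie in $[q]^q$ and there is a single type. Let $p_\ell(u)=q^{-1}\sum_ix^{(\ell)}_{i,u(i)}$. The fixed row is $p_0(u_0)\ge1$, and the link $(u,u')$ of level $\ell$ is
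\[
p_\ell(u')\ge p_{\ell-1}(u)-c/q.
\]
Set $x^{(\ell)}_{i,u_\ell(i)}=1$ and all other entries to $0$. This point has norm $R$, and it is feasible if \eqref{far} holds. This gives (i).

All rows have norm at most $\sqrt{2/q}$. Adding the fixed row and the true links, we see that an acceptable answer satisfies
\[
p_k(u_k)\ge1-\frac{kc}q-(k+1)\gamma R\sqrt{2/q}\ge\frac12.
\]
For $\|x\|\le R$ and uniform $u$, the variable $p_k(u)$ has mean at most $R/q$ in absolute value and variance at most $R^2/q^3$. Thus $\E p_k(u)^2\le2(k+1)/q$. The set $H=\{u:p_k(u)\ge1/2\}$ has density at most $8(k+1)/q\le1/20$. Taking $H=\emptyset$ when $\|x\|>R$ gives (ii).
\end{proof}

\subsection{General consistent systems}

\begin{theorem}\label{exact}
Assume \eqref{H} and $n\ge4$. Every sampling method with memory $s$ that solves the problem of finding a feasible point of consistent systems with integer entries of $O(\log m)$ bits has cost at least $mn/C$.
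\end{theorem}

\begin{proof}
Put $k=\lfloor n/2\rfloor-1$ and $Q=20m_*$. We use variables $x_\ell,x'_\ell$ for $0\le\ell\le k$, keys in $[Q]$, and a single type. Let $f_\ell(u)=x'_\ell-2ux_\ell+u^2$. The fixed rows are $f_0(u_0)\le0$ and $f_k(u)\ge0$ for all $u\in[Q]$. The link $(u,u')$ of level $\ell$ is
\[
f_\ell(u')\le Q^2f_{\ell-1}(u).
\]
At $(x_\ell,x'_\ell)=(u_\ell,u_\ell^2)$ we have $f_\ell(u)=(u-u_\ell)^2$. This point is feasible unless some decoy of some level $\ell$ has $u=u_{\ell-1}$. That happens with probability at most $m_*/Q=1/20$, which gives (i).

At any feasible point, the true links imply $f_\ell(u_\ell)\le0$ for all $\ell$, and so $f_k(u_k)=0$. The set $H$ of zeros of the monic quadratic $f_k$ in $[Q]$ has at most two elements. This gives (ii).
\end{proof}

\begin{remark}\label{tight}
Fix $r\ge3$. On data of polynomial bit length, Algorithm \ref{alg} needs memory $m^{1/r}\operatorname{poly}(n,K,\log m)$. This is compatible with \eqref{H} once $m$ is a sufficiently large power of $n$. By Theorem \ref{upper}, it then attains the bounds of Theorems \ref{margin} and \ref{exact} within constant factors.

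For Theorem \ref{main}, minimize $\vartheta$ subject to
\[
A_ix-b_i\le\vartheta\|A_i\|\quad(i\in[m]),\qquad x\in[-1,2]^n,\qquad-1\le\vartheta\le\sqrt n+3.
\]
The feasible set contains the ball of radius $1/2$ centered at $(\frac12,\dots,\frac12,\sqrt n+2)$, and the optimal value is at most $-1/(4n^2)$. The method of \cite{LSZ} therefore finds a point of $S$ after reading $\widetilde O(m\sqrt n)$ rows, in $\widetilde O(n^2)$ space. For $m$ polynomial in $n$, the remaining gap is $n^{o(1)}$.
\end{remark}

\section{Conclusions}
For sufficiently tall systems and memory up to $\sqrt m/\operatorname{poly}(n)$, fresh samples and reshuffled sweeps do not improve the exponents achieved by plain sweeps. Counted in multiples of $m$ rows, the cost is $n^{1/2+o(1)}$ for polynomially conditioned systems of polynomial size with polynomial memory. With memory $m^{\Omega(1)}\operatorname{poly}(n)$, it is $\Theta(n)$ for general systems and $\Theta(\gamma^{-2/3})$ for tolerance $\gamma$ in high dimension. Theorem \ref{chain} uses no geometry, so it applies to any problem in which a hidden chain can be encoded.

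Our results do not cover memory between $\sqrt m$ and $m$, or systems that are only moderately tall. They also do not cover methods that address single rows by index at unit cost. For such unrestricted access, the classical time--space bounds for decision problems are only slightly superlinear \cite{BSSV}, and a different technique would be needed.

\end{document}
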